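# Randomised coordinate selection for optimal benign overfitting in boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boosting run until it interpolates $n$ noisy labels, generated from an $s$-sparse linear classifier on $d$ Gaussian features. With greedy selection of the weak classifiers, the prediction error only decreases logarithmically. We identify the margin that is maximised when the selection is random, and we show that no rate of column subsampling removes this barrier. We then give a rule that does: take the best weak classifier if its edge is an outlier, and a uniformly random one otherwise. Its error is $O(\sqrt{s\log d/n}+\sqrt{n/d})$, with no knowledge of the sparsity or of the noise. For logistic noise, we prove a matching lower bound for all interpolating linear classifiers.

## I. Introduction

Adaboost [1] builds a classifier by greedy coordinate descent on the exponential loss. It often predicts well long after it has fitted all the training labels [2], and this has been attributed to a harmless interpolation of the noise [3]. With small steps, it converges in direction to a maximiser of the $\ell_1$ margin [4]. One would therefore expect it to be at its best when the labels depend on $s\ll n$ features out of $d\gg n$.

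For Gaussian features, Chinot et al. [5] bounded its error by $(s/n)^{1/3}$, up to logarithms, when few labels are corrupted. Estimators that do not interpolate reach $\sqrt{s\log d/n}$, even under constant noise [6].

Stojanovic, Donhauser and Yang [7] showed that the gap is real. The error of the maximum $\ell_1$ margin classifier is of order $(\|w^*\|_1^2/n)^{1/3}$ up to logarithms without noise, where $w^*$ is the true classifier. With noise it is of order $1/\sqrt{\log(d/n)}$. They left open whether boosting can be given an implicit bias with faster rates, and suggested changing the loss.

Donhauser et al. [8] obtained polynomial rates for maximum $\ell_p$ margin classifiers with $1<p<2$. However, their analysis is for a 1-sparse $w^*$, and $p$ has to be tuned.

More is known in regression. Muthukumar et al. [9] computed the price of interpolation and proposed to fit the residuals of a sparse estimator in a second stage. Chatterji and Long [10] showed that sparse interpolators pay much more. Zhou and Ge [11] combined $\ell_1$ and $\ell_2$ biases through a reparametrisation of gradient descent. Su, Li and Liu [12] studied the overfitting of $\ell_2$-boosting through its $\ell_1$ bias. These results are for the square loss.

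Finally, Lu and Mazumder [13] analysed the training loss of boosting with column subsampling, where each iteration searches a random subset of the features.

In this paper, we solve the problem of finding a better implicit bias by keeping the exponential loss and randomising the choice of the coordinate. Theorem 1 gives the margin maximised by a general class of random rules. Theorem 2, our main result, bounds the error of the greedy-or-random rule. Propositions 2 and 3 show that this bound is optimal for logistic noise and that it improves the noiseless exponent from $1/3$ to $2/3$. To our knowledge, no implicit bias was known to attain the optimal rate in sparse classification for general $s$. Theorem 3 shows that, for noisy labels, the barrier persists with column subsampling and along the $\ell_1$ regularisation paths of other losses.

## II. The sparse classification problem

Let $w^*\in\mathbb R^d$ be a unit vector whose support $\Omega$ has at most $s$ elements. We observe $n$ i.i.d. pairs $(x_j,y_j)$ with $x_j\sim\mathcal N(0,I_d)$ and $y_j\in\{-1,1\}$. The law of $y_j$ given $x_j$ depends only on $z_j=\langle x_j,w^*\rangle$. We write $\zeta_j=y_jz_j$ and assume that
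$$\mathbf E[\zeta_1]\ge\kappa>0 .$$
This covers noiseless labels, random flips, and the logistic model $\mathbf P(y_j=1\mid x_j)=1/(1+e^{-\beta z_j})$.

Let $A\in\mathbb R^{n\times d}$ have rows $a_j=y_jx_j$. We say that $w\neq0$ *interpolates* if $Aw\ge0$. As in [7], its error is the probability that it disagrees with $w^*$ on a new example:
$$R(w)=\frac1\pi\arccos\frac{\langle w,w^*\rangle}{\|w\|_2}.$$
With $t_+=\max(t,0)$ and $t_-=(-t)_+$, we measure the noise in the sample by
$$\nu=\frac1n\sum_{j=1}^n(\zeta_j)_-^2,\qquad r=\Big(\nu+\frac{\|w^*\|_1^2\log d}{n}\Big)^{1/3}.$$

Each feature is a weak classifier. We minimise the logarithm of the exponential loss,
$$F(\lambda)=\log\Big(\frac1n\sum_{j=1}^n e^{-\langle a_j,\lambda\rangle}\Big).$$
The vector of *edges* is $-\nabla F(\lambda)=A^Tp(\lambda)$, where $p(\lambda)$ is the probability vector with $p_j(\lambda)\propto e^{-\langle a_j,\lambda\rangle}$. Let $L=\max_{j,i}|A_{j,i}|$. The edges are bounded by $L$. By Theorem 1 of [14], each $\nabla_iF$ is $L^2$-Lipschitz in the $i$th coordinate, so
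$$F(\lambda+he_i)\le F(\lambda)+h\nabla_iF(\lambda)+\tfrac12L^2h^2. \tag{1}$$

## III. Randomised coordinate descent

### A. General case

A *selection rule* associates a random index $i(g)$ to each vector of edges $g$. We use deterministic steps $\eta_t>0$ such that $\sum_t\eta_t=\infty$ and $V=\sum_t\eta_t^2<\infty$.

> **Algorithm 1: Boosting with a random selection rule**
>
> Set $\lambda^0=0$. For $t\ge0$:
> 1. $g^t\leftarrow A^Tp(\lambda^t)$
> 2. Draw $i_t$ with the law of $i(g^t)$.
> 3. $\lambda^{t+1}\leftarrow\lambda^t+\eta_t\,g^t_{i_t}e_{i_t}$

For a norm $N$ with dual norm $N^*$, we define the margin of $w$ and the maximum margin by
$$\gamma_N(w)=\frac{\min_j\langle a_j,w\rangle}{N^*(w)},\qquad \bar\gamma_N=\max_{w\ne0}\gamma_N(w).$$

**Definition 1.** Let $N$ be a norm such that $N(g)\ge\|g\|_2/\sqrt d$. A rule is *$N$-steepest* if its mean update $D(g)=\mathbf E[g_{i(g)}e_{i(g)}]$ satisfies, for all $g$,
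$$\langle g,D(g)\rangle=N(g)\,N^*(D(g))\ge N(g)^2 .$$

The next theorem extends the margin argument for deterministic steepest descent [4], [15] to rules that are steepest only on average.

**Theorem 1.** *Suppose that the rule is $N$-steepest and that $\gamma=\bar\gamma_N>0$. Let $\epsilon,\alpha\in(0,1)$ and*
$$\Gamma=\log n+\tfrac12L^4V+(L^2+\gamma L\sqrt d)\sqrt{2V/\alpha}.$$
*With probability at least $1-\alpha$, we have $\gamma_N(\lambda^t)\ge(1-\epsilon)\gamma$ for all $t$ such that $\sum_{k<t}\eta_k\ge\Gamma/(\epsilon\gamma^2)$. In particular, $\gamma_N(\lambda^t)\to\gamma$ almost surely.*

*Proof.* Let $\xi^k=g^k_{i_k}e_{i_k}-D(g^k)$. The martingales $M_t=\sum_{k<t}\eta_k\xi^k$ and $m_t=\sum_{k<t}\eta_k\langle g^k,\xi^k\rangle$ satisfy $\mathbf E\|M_t\|_2^2\le L^2V$ and $\mathbf E\,m_t^2\le L^4V$. By Doob's inequality, with probability at least $1-\alpha$,
$$\sup_t\|M_t\|_2\le L\sqrt{2V/\alpha},\qquad \sup_t|m_t|\le L^2\sqrt{2V/\alpha}.$$

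If $w$ has maximum margin and $N^*(w)=1$, then $N(g^k)\ge\langle p(\lambda^k),Aw\rangle\ge\gamma$. Hence $H_t=\sum_{k<t}\eta_kN^*(D(g^k))$ is at least $\gamma\sum_{k<t}\eta_k$. Summing (1) over the iterations gives
$$\min_j\langle a_j,\lambda^t\rangle\ge-F(\lambda^t)-\log n\ge\gamma H_t-|m_t|-\tfrac12L^4V-\log n .$$
Moreover $N^*(\lambda^t)\le H_t+\sqrt d\,\|M_t\|_2$. As soon as $\epsilon\gamma H_t\ge\Gamma$, the first bound is at least $(1-\epsilon)\gamma$ times the second one. ∎

### B. Two selection rules

*Column subsampling* draws a uniform subset $S$ of $\tau$ features and selects an $i\in S$ that maximises $|g_i|$. The case $\tau=d$ is the greedy rule. We associate to it the norm
$$N_\tau(g)=\Big(\mathbf E\max_{i\in S}g_i^2\Big)^{1/2},$$
a quadratic counterpart of the ordered norm used in [13].

The *greedy-or-random rule* uses the threshold $\mu=8\sqrt{\log d}$:

- if $\|g\|_\infty>\mu\,\|g\|_2/\sqrt d$, select an $i$ that maximises $|g_i|$;
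- otherwise, select $i$ uniformly in $\{1,\dots,d\}$.

We associate to it the pair of dual norms
$$N_\circ(g)=\max\Big(\frac{\|g\|_\infty}{\mu},\frac{\|g\|_2}{\sqrt d}\Big),\qquad N_\circ^*(w)=\min_{u+v=w}\mu\|u\|_1+\sqrt d\,\|v\|_2 . \tag{2}$$

**Proposition 1.** *Column subsampling is $N_\tau$-steepest and the greedy-or-random rule is $N_\circ$-steepest.*

*Proof.* Both norms dominate $\|g\|_2/\sqrt d$, and $\langle g,D\rangle\le N(g)N^*(D)$ always holds.

For column subsampling, $\langle g,D(g)\rangle=N_\tau(g)^2$. By Cauchy–Schwarz, $\langle g',D(g)\rangle\le N_\tau(g')N_\tau(g)$ for all $g'$, so $N_\tau^*(D(g))\le N_\tau(g)$.

In a greedy step of the second rule, $\langle g,D(g)\rangle=\mu^2N_\circ(g)^2$ and $N_\circ^*(D(g))\le\mu\|g\|_\infty=\mu^2N_\circ(g)$. In a random step, $D(g)=g/d$, so $\langle g,D(g)\rangle=N_\circ(g)^2$ and $N_\circ^*(D(g))\le N_\circ(g)$. ∎

### C. Computational issues

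The greedy-or-random rule needs the largest edge and the sum of the squared edges. Both are obtained in the pass over the features that the greedy rule already makes.

We shall use Theorem 1 with $\epsilon=1/n$. On the event considered in the next section, $\bar\gamma_{N_\circ}\ge1/(2\sqrt n)$ and $L\le2\sqrt d$. Hence, with $\eta_t=(t+1)^{-2/3}$, this accuracy is reached after a number of iterations polynomial in $d$ and $1/\alpha$, and is kept for ever.

## IV. Prediction error of the interpolating classifiers

From now on, $c$, $C$ and $C_0$ are positive constants that depend only on $\kappa$, with $C_0$ large enough. We assume that
$$n\ge C_0\,s\log d,\qquad d\ge C_0\,n .$$
The proofs are in the appendix.

Let $W=\{w\neq0:\gamma_{N_\circ}(w)\ge(1-1/n)\bar\gamma_{N_\circ}\}$. Since $A$ almost surely has rank $n$, the elements of $W$ classify every training example correctly. By Theorem 1, the iterates of the greedy-or-random rule eventually stay in $W$.

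**Theorem 2.** *With probability at least $1-C/d$, the following holds. If $nr\ge C_0\,s\log d$, then every $w\in W$ satisfies*
$$R(w)\le C\Big(\sqrt{\frac{r\,s\log d}{n}}+\sqrt{\frac{n\,r^3}{d}}\Big).$$

Under constant noise, $r$ is of order 1 and the error is $O(\sqrt{s\log d/n}+\sqrt{n/d})$. For $d\ge n^2$, this is the rate of the regularised estimators, although all the wrong labels are fitted.

The reason can be read on (2). The greedy steps build a sparse part $u$ and the random steps build a dense part $v$. Since $AA^T\approx dI$, the cheapest $v$ that brings all the margins up to 1 costs about $\|(\mathbf 1-Au)_+\|_2$. So $u$ nearly solves a hinge version of the square-root lasso [16], whose penalty does not depend on the noise level. The fact that many irrelevant features can absorb residuals in this way is known in regression [9], [11].

We now treat the logistic and the noiseless cases. Here $C_1\ge C_0$ is a large enough absolute constant.

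**Proposition 2.** *Consider the logistic model with $2\le s\le\sqrt d$, $n\ge C_1s\log d$ and $1\le\beta\le(n/(s\log d))^{1/3}$. Let*
$$\psi=\sqrt{\frac{s\log d}{\beta n}}+\sqrt{\frac{n}{\beta^3d}}.$$
*Then $\mathbf E\sup_{w\in W}R(w)\le C\psi$. Conversely, for every estimator $\hat w$ that almost surely interpolates, there is an $s$-sparse $w^*$ such that $\mathbf E\,R(\hat w)\ge c\psi$.*

Thus a single rule, which depends only on $d$, is optimal up to a constant for all these values of $s$ and $\beta$.

**Proposition 3.** *If the labels are noiseless and $n\ge C_1s^{3/2}\log d/\|w^*\|_1$, then with probability at least $1-C/d$, every $w\in W$ satisfies*
$$R(w)\le C\Big(\Big(\frac{s\log d}{n}\Big)^{2/3}+\sqrt{\frac{s\log d}{d}}\Big).$$

For $d\ge n^{4/3}$ the first term dominates, which doubles the exponent of the greedy rule. We do not claim optimality here, since nonconvex methods reach $s/n$ up to logarithms [17].

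We finally turn to column subsampling and to other losses. We say that $w\neq0$ is *$\tau$-stationary* if there is a probability vector $p$ such that
$$\langle A^Tp,w\rangle=N_\tau(A^Tp)\,N_\tau^*(w).$$
By the minimax theorem, the maximisers of $\gamma_{N_\tau}$ are $\tau$-stationary. Hence so are the limit directions of column subsampling. For any differentiable loss $\ell$ with $\ell'<0$, the minimisers of $\sum_j\ell(\langle a_j,w\rangle)$ over a ball of $N_\tau^*$ are also $\tau$-stationary: take $p_j\propto-\ell'(\langle a_j,w\rangle)$. By compactness, the same holds for the limits of their directions. Note that $N_d^*$ is the $\ell_1$ norm.

**Theorem 3.** *With probability at least $1-C/d$, the following holds. If $n\nu\ge256\,s\log d$, then for every $\tau\in\{1,\dots,d\}$, every interpolating $\tau$-stationary vector $w$ satisfies*
$$R(w)\ge c\sqrt{\nu/\log d}.$$

## V. Conclusion

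We proved that coordinate descent on the exponential loss can interpolate noisy labels at the optimal rate. The greedy rule fits the noise with at most $n$ features, which gives them large coefficients. Subsampling spreads the noise over many more features only when it also loses the signal. Testing whether the best edge is an outlier separates the two tasks and adapts to the sparsity and to the noise. Our proofs use isotropic Gaussian features, and we did not optimise the constant in the threshold.

## Appendix: Proof of the error bounds

We write $a_j=\zeta_jw^*+b_j$. The $b_j$ are independent standard Gaussian vectors of the hyperplane $(w^*)^\perp$, and they are independent of $(z,\zeta)$. We set
$$G=AA^T/d-I,\qquad \delta=5\sqrt{n/d}\le\tfrac12,\qquad J(t)=\{j:|z_j|\le t\}.$$
The polyhedron $\mathcal P=\{w:Aw\ge\mathbf 1\}$ is almost surely nonempty. Let $u+v(u)$ be the Euclidean projection of $u$ onto $\mathcal P$, and let $\sigma(u)=\sqrt d\,\|v(u)\|_2$. The map $v$ is 1-Lipschitz.

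**Proposition 4.** *There is an absolute constant $K\ge160$ such that the following hold together with probability at least $1-C/d$.*

*(a) $\|G\|_{\rm op}\le\delta$, and the columns of $A$ indexed by $\Omega$ form a matrix of operator norm at most $3\sqrt n$. For every $p\ne0$, at most $n$ entries of $A^Tp$ share the same absolute value.*

*(b) $\sum_j\zeta_j\ge n\kappa/2$, $\sum_j\zeta_j^2\le2n$ and $\|\sum_j(\zeta_j)_-b_j\|_\infty\le2\sqrt{n\nu\log d}$.*

*(c) $nt/10\le|J(t)|\le4nt$ for all $t\in[K\log d/n,\,2]$.*

*(d) If $|J(t)|\ge Ks\log d$ and $e\perp w^*$ is a unit vector with $\|e\|_1\le6\sqrt s$, then $\sum_{j\in J(t)}\min(|\langle a_j,e\rangle|,1)\ge|J(t)|/2$.*

*(e) If $|\rho|\le\sqrt n$, $\sigma(\rho w^*)\ge1$ and $h\perp w^*$, then $d\,\langle v(\rho w^*),h\rangle\le\frac\mu2\,\sigma(\rho w^*)\|h\|_1$.*

*Proof.* (a) We have $A=\mathrm{diag}(y)X$, where $X$ has i.i.d. standard Gaussian entries. By [18, Corollary 5.35], outside an event of probability $4e^{-n/2}$, the singular values of $X$ lie in $\sqrt d\pm2\sqrt n$ and the submatrix has norm at most $2\sqrt n+\sqrt s$.

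If the entries $i_0,\dots,i_n$ of $A^Tp$ have the same absolute value, then $\mathrm{diag}(y)p$ is orthogonal to $n$ vectors $X_{\cdot,i_l}\pm X_{\cdot,i_0}$, $1\le l\le n$. Almost surely all such families are bases of $\mathbb R^n$, so $p=0$.

(b) Since $|\zeta_j|=|z_j|$, the first two bounds follow from the sub-Gaussian Hoeffding inequality and the $\chi^2$ tail bound. Given $\zeta$, each entry of the last vector is a centred Gaussian with variance at most $n\nu$. We take a union bound over the entries.

(c) For $t\le2$, $\mathbf P(|z_1|\le t)\in[0.47t,\,0.8t]$. By Chernoff's bound, $0.2nt\le|J(t)|\le1.6nt$ except with probability $2e^{-cnt}$. We take a union bound over the values $t=2^{1-l}\ge K\log d/(2n)$, $l\ge0$, and conclude by monotonicity.

(d) Given $z$, there are at most $n$ nonempty sets $J=J(t)$. For fixed $e$, the terms of the sum are independent, lie in $[0,1]$ and have mean at least $0.6$. By symmetrisation and contraction [19], the expected supremum over $e$ of the deviation of the sum is at most
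$$24\sqrt s\;\mathbf E\Big\|\sum_{j\in J}b_j\Big\|_\infty\le24\sqrt{2s|J|\log(2d)}\le|J|/20$$
for $K$ large. By the bounded differences inequality, the supremum exceeds $|J|/10$ with probability at most $e^{-|J|/200}\le d^{-2}$.

(e) Let $\Pi$ be the projection onto $(w^*)^\perp$. The law of $\mathcal P$ is invariant under the orthogonal maps that fix $w^*$. So, for fixed $\rho$, the vector $\Pi v(\rho w^*)$ is spherically symmetric in $(w^*)^\perp$. A cap $\{\theta:\theta_1\ge a\}$ of the unit sphere of $\mathbb R^{d-1}$ has measure at most $e^{-(d-1)a^2/2}$ [20]. Hence
$$\|\Pi v(\rho w^*)\|_\infty\le3\sqrt{\log d/d}\;\|v(\rho w^*)\|_2$$
except with probability $2d^{-3}$.

We apply this to the multiples of $1/d$ in $[-\sqrt n-1,\sqrt n+1]$, of which there are at most $d^2$. As $v$ is 1-Lipschitz, the bound extends to all $|\rho|\le\sqrt n$ with an additional term $1/d$. If $\sigma(\rho w^*)\ge1$, this term is at most $\|v(\rho w^*)\|_2/\sqrt d$. Thus $d\,\|\Pi v(\rho w^*)\|_\infty\le4\sqrt{\log d}\;\sigma(\rho w^*)$. ∎

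Until the proof of Proposition 2, we work on this event. In particular $\nu\le2$ and $r\le2$.

**Proposition 5.** *For all $u$,*
$$(1-\delta)\|(\mathbf 1-Au)_+\|_2\le\sigma(u)\le(1+\delta)\|(\mathbf 1-Au)_+\|_2, \tag{3}$$
*and $v(u)=A^Tq(u)/d$ for a vector $q(u)$ such that*
$$q(u)=(\mathbf 1-Au-Gq(u))_+ . \tag{4}$$
*If $\sigma(u)>0$, then for all $h$,*
$$\sigma(u+h)\ge\sigma(u)-d\,\langle v(u),h\rangle/\sigma(u), \tag{5}$$
$$\tfrac12\|q(u+h)-q(u)\|_2^2\le\sigma(u+h)^2-\sigma(u)^2+2d\,\langle v(u),h\rangle. \tag{6}$$

*Proof.* The vector $v(u)$ is the shortest solution of $Av\ge\mathbf 1-Au$, and the squared singular values of $A$ lie in $[(1-\delta)d,(1+\delta)d]$. Every solution satisfies $\|Av\|_2\ge\|(\mathbf 1-Au)_+\|_2$. The minimum norm solution of $Av=(\mathbf 1-Au)_+$ is feasible. These two facts give (3).

The optimality conditions give $v(u)=A^Tq/d$, where $q$ and $q'=Au+(I+G)q-\mathbf 1$ are nonnegative with disjoint supports. As $\mathbf 1-Au-Gq=q-q'$, we get (4).

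Let $v=v(u)$ and $v'=v(u+h)$. Since $u+h+v'\in\mathcal P$, the characterisation of the projection gives $\langle v,v'\rangle\ge\|v\|_2^2-\langle v,h\rangle$. Then (5) follows by Cauchy–Schwarz. We also get
$$\|v'-v\|_2^2\le\|v'\|_2^2-\|v\|_2^2+2\langle v,h\rangle .$$
This implies (6), because $\|A^Tq\|_2^2\ge d\|q\|_2^2/2$ for all $q$. ∎

Let us define
$$\Phi(u)=\mu\|u\|_1+\sigma(u),\qquad\varphi(\rho)=\Phi(\rho w^*),\qquad\bar\varphi=\min_{\rho\in\mathbb R}\varphi(\rho).$$
By (2) and (3),
$$1/\bar\gamma_{N_\circ}=\min_u\Phi(u)\le\bar\varphi\le\varphi(0)\le2\sqrt n . \tag{7}$$
We study the convex set $U=\{u:\Phi(u)\le\bar\varphi+4/\sqrt n\}$ with the cone argument of the lasso literature [16]. We compare $u$ with its own projection onto the line $\mathbb Rw^*$, where (e) applies.

**Proposition 6.** *Suppose that $nr\ge C_0s\log d$. If $u=\rho w^*+h\in U$ with $h\perp w^*$ and $\|h\|_2\le1$, then*
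$$\rho\ge c/r,\qquad\|h\|_2\le C\sqrt{\frac{s\log d}{nr}},$$
*where $c$ and $C$ do not depend on $C_0$.*

*Proof.* We write $\sigma_0=\sigma(\rho w^*)$. For $C_0$ large, $3\mu\sqrt s\le\sqrt{nr}$.

*Step 1: comparison with the line.* By (7), $|\rho|\le\|u\|_1\le3\sqrt n/\mu\le\sqrt n$. Hence $t_0=\min(1,1/(2|\rho|))$ is at least $\min(1,\mu/(6\sqrt n))\ge K\log d/n$. For $j\in J(t_0)$ we have $1-\rho\zeta_j\ge1/2$. So (3) and (c) give
$$\sigma_0^2\ge nt_0/160\ge1. \tag{8}$$
Thus (e) applies, and (5) gives $\sigma(u)\ge\sigma_0-\frac\mu2\|h\|_1$. As $w^*$ is $s$-sparse,
$$\|u\|_1\ge\|\rho w^*\|_1+\|h\|_1-2\sqrt s\,\|h\|_2. \tag{9}$$
Therefore
$$\Phi(u)\ge\varphi(\rho)+\tfrac\mu2\|h\|_1-2\mu\sqrt s\,\|h\|_2. \tag{10}$$
In particular, $\varphi(\rho)\le\bar\varphi+3\mu\sqrt s$.

*Step 2: the sign of $\rho$.* Let $\hat\kappa=\frac1n\sum_j\zeta_j\in[\kappa/2,2]$. By (b), $\|\mathbf 1-\frac\kappa4\zeta\|_2^2\le n(1-\kappa^2/8)$, so
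$$\bar\varphi\le\varphi(\kappa/4)\le\mu\sqrt s+(1+\delta)(1-\kappa^2/16)\sqrt n .$$
By (3) and Cauchy–Schwarz, $\varphi(\rho)\ge(1-\delta)(1-\rho\hat\kappa)\sqrt n$. If we had $\rho\hat\kappa\le\kappa^2/32$, Step 1 would give $\kappa^2/32\le2\delta+4\mu\sqrt{s/n}$. This is false for $C_0$ large, so $\rho\ge\kappa^2/64$.

*Step 3: the size of $\rho$.* We have $(1-\zeta_j/r)_+^2\le4\cdot\mathbf 1_{j\in J(r)}+4(\zeta_j)_-^2/r^2$. By (c) and $\nu\le r^3$, the sum over $j$ is at most $20nr$. Also $\mu\|w^*\|_1\le8\sqrt{nr^3}$. Hence
$$\bar\varphi\le\varphi(1/r)\le17\sqrt{nr},\qquad\sigma_0\le\varphi(\rho)\le18\sqrt{nr}. \tag{11}$$
Step 2 gives $t_0\ge\kappa^2/(64\rho)$, so (8) and (11) yield $\rho\ge c/r$.

In the other direction, $(1-\rho\zeta_j)_+\ge\rho(\zeta_j)_-$, so
$$\varphi(\rho)\ge\rho\big(\mu\|w^*\|_1+\tfrac12\sqrt{n\nu}\big)\ge\tfrac\rho2\sqrt{nr^3}.$$
With (11), this gives $\rho\le36/r$.

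*Step 4: upper bound on the change of $q$.* If $\|h\|_2\le1/\sqrt n$, we are done. Otherwise, let $\xi=\mu\sqrt s\,\|h\|_2$, so that $4/\sqrt n\le\xi\le\sqrt{nr}/3$. Then $\Phi(u)\le\varphi(\rho)+\xi$. From (10) and (9) we obtain
$$\|h\|_1\le6\sqrt s\,\|h\|_2,\qquad\sigma(u)\le\sigma_0+3\xi .$$
Let $q^0=q(\rho w^*)$ and $\Delta=q(u)-q^0$. By (6), (e) and (11),
$$\tfrac12\|\Delta\|_2^2\le12\sigma_0\xi+9\xi^2\le220\,\mu\sqrt{s\,nr}\;\|h\|_2. \tag{12}$$

*Step 5: lower bound on the change of $q$.* Let $J=J(r/72)$. By (c), $|J|\ge nr/720\ge Ks\log d$. By Step 3, $|\rho\zeta_j|\le1/2$ on $J$.

We have $\|Gq^0\|_2\le\sqrt2\,\delta\sigma_0\le26\,\delta\sqrt{nr}$. So, for $C_0$ large, at most $|J|/4$ indices satisfy $|(Gq^0)_j|>1/4$. Let $J'$ be the set of the other indices of $J$. For $j\in J'$, (4) gives $q_j^0\ge1/4$ and
$$q_j(u)=\big(q^0_j-\langle a_j,h\rangle-(G\Delta)_j\big)_+ .$$
With $e=h/\|h\|_2$, and since $\|h\|_2\le1$, it follows that
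$$|\Delta_j|+|(G\Delta)_j|\ge\min\big(|\langle a_j,h\rangle|,\tfrac14\big)\ge\tfrac14\|h\|_2\min(|\langle a_j,e\rangle|,1).$$
We sum over $J'$. By (d), the right-hand sides add up to at least $\|h\|_2|J|/16$. The left-hand sides add up to at most $\frac32\sqrt{|J|}\,\|\Delta\|_2$. Hence $\|\Delta\|_2^2\ge c\,nr\|h\|_2^2$, and we conclude with (12). ∎

*Proof of Theorem 2.* Let $w\in W$, scaled so that $\min_j\langle a_j,w\rangle=1$. By (7),
$$N_\circ^*(w)\le\bar\varphi/(1-1/n)\le\bar\varphi+4/\sqrt n .$$
Let $w=u+v$ be an optimal decomposition in (2). Since $w\in\mathcal P$, we have $\Phi(u)\le N_\circ^*(w)$, so $u\in U$. By (11), $\|v\|_2\le18\sqrt{nr/d}$.

Write $u=\rho w^*+h$ with $h\perp w^*$. The convex set $U$ contains a point of the line $\mathbb Rw^*$. If we had $\|h\|_2>1$, it would also contain a point at distance exactly 1 from this line. This contradicts Proposition 6 for $C_0$ large.

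Hence Proposition 6 applies to $u$, and
$$R(w)\le\frac12\Big\|\frac{w}{\|w\|_2}-w^*\Big\|_2\le\frac{\|w-\rho w^*\|_2}{\rho}\le Cr\Big(\sqrt{\frac{s\log d}{nr}}+\sqrt{\frac{nr}{d}}\Big).\qquad∎$$

Proposition 3 is the case $\nu=0$. Indeed, $r^3=\|w^*\|_1^2\log d/n\le s\log d/n$, and the assumption on $n$ gives $nr\ge C_1^{2/3}s\log d$.

*Proof of Theorem 3.* Let $p$ be as in the definition of stationarity, $g=A^Tp$ and $k=d/\tau$. By (a), $N_\tau(g)\ge\|g\|_2/\sqrt d\ge\|p\|_2/2>0$.

After a positive scaling, $w$ is a subgradient at $g$ of $\frac12N_\tau^2=\frac12\mathbf E\max_{i\in S}g_i^2$. Hence $w_i=\theta_ig_i$, where $\theta$ is the law of a maximiser of $|g_i|$ over $S$ for some random way of breaking ties. In particular, $\theta_i\le1/k$ and $\langle w,g\rangle=N_\tau(g)^2$.

Let $T$ be the set of indices such that $|g_i|$ is at least the $\lceil k\rceil$th largest absolute value of $g$. By (a), $k\le|T|\le k+n$. Moreover,
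$$\sum_{i\in T}\theta_i=\mathbf P(S\cap T\neq\emptyset)\ge1-(1-k/d)^\tau\ge1/2 .$$
Since $T$ contains the largest entries of $g$, we get
$$\|w_T\|_1\ge\|w\|_1/2,\qquad\langle w_T,g_T\rangle\ge N_\tau(g)^2/2 .$$
Given that $S\cap T$ is nonempty, a uniform element of this set is uniform in $T$. So $N_\tau(g)^2\ge\|g_T\|_2^2/(2|T|)$, and Cauchy–Schwarz yields $\|w\|_2\ge N_\tau(g)/\sqrt{8|T|}$.

On the other hand, $\rho=\langle w,w^*\rangle\le\|g_\Omega\|_2/k\le3\sqrt n\,\|p\|_2/k$ by (a). Thus
$$\rho/\|w\|_2\le6\sqrt{8n(n+k)}/k .$$
If $\rho\le\|w\|_2/2$, then $R(w)\ge1/3$ and we are done. Otherwise the last inequality forces $k\le2000n$, so $|T|\le2001n$.

We now use interpolation, in the same spirit as [10]. We multiply $\langle a_j,w\rangle\ge0$ by $(\zeta_j)_-$ and sum over $j$. With (b), this gives $\rho\,n\nu\le2\sqrt{n\nu\log d}\,\|w\|_1$. Hence
$$\|w_{T\setminus\Omega}\|_1\ge\tfrac12\|w\|_1-\sqrt s\,\|w\|_2\ge\Big(\tfrac18\sqrt{\tfrac{n\nu}{\log d}}-\sqrt s\Big)\|w\|_2\ge\tfrac1{16}\sqrt{\tfrac{n\nu}{\log d}}\,\|w\|_2 .$$
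We conclude that
$$\pi R(w)\ge\sin(\pi R(w))\ge\frac{\|w_{T\setminus\Omega}\|_1}{\sqrt{|T|}\,\|w\|_2}\ge c\sqrt{\nu/\log d}.\qquad∎$$

*Proof of Proposition 2.* For $\beta\ge1$, $\mathbf E\zeta_1=\mathbf E[|z_1|\tanh(\beta|z_1|/2)]$ is at least an absolute constant. Also $\mathbf E\nu\le\mathbf E[z_1^2e^{-\beta|z_1|}]\le2/\beta^3$, so $\mathbf E[r^3]\le3/\beta^3$.

Considering $|z_1|\in[1/\beta,2/\beta]$, we see that $\mathbf P(\zeta_1\le-1/\beta)\ge c/\beta$. Moreover $n/\beta\ge C_1^{2/3}s\log d$. By Chernoff's bound, $\nu\ge c/\beta^3$ with probability at least $1-1/d$. In that case $nr\ge cn/\beta\ge C_0s\log d$. The upper bound follows from Theorem 2 and Jensen's inequality, the exceptional event contributing $C/d\le C\psi$.

For the second term of the lower bound, we adapt the argument of [9]. Let $\hat w=\rho w^*+h$ with $h\perp w^*$. If $\rho\le0$, then $R(\hat w)\ge1/2$. Otherwise, $\langle a_j,h\rangle\ge-\rho\zeta_j$ for all $j$, so (a) gives
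$$\sqrt{2d}\,\|h\|_2\ge\|Ah\|_2\ge\rho\sqrt{n\nu}.$$
Hence $R(\hat w)=\frac1\pi\arctan(\|h\|_2/\rho)\ge c\sqrt{n/(\beta^3d)}$ with probability at least $1/2$.

The first term comes from Fano's inequality, as in the dense case [21]. Let $f(t)=1/(1+e^{-\beta t})$. For unit vectors $w,w'$ and $x\sim\mathcal N(0,I_d)$, let $z=\langle x,w\rangle$ and $z'=\langle x,w'\rangle$. The symmetrised Kullback–Leibler divergence between the two laws of one example is
$$\beta\,\mathbf E[(f(z)-f(z'))(z-z')]=\beta\,\|w-w'\|_2^2\;\mathbf E[zf(z)]\le\tfrac\beta2\|w-w'\|_2^2 .$$

We take $s-1$ disjoint blocks of $B=\lfloor(d-1)/(s-1)\rfloor\ge\sqrt d$ indices in $\{2,\dots,d\}$, and we choose one index $i_l$ in each block. A greedy packing gives $M\ge(B/4)^{(s-1)/2}$ such choices, any two of which differ in at least half of the blocks. Then $\log M\ge(s\log d)/16$.

With $\varepsilon^2=s\log d/(64\beta n)$, consider the $s$-sparse unit vectors
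$$\sqrt{1-\varepsilon^2}\,e_1+\frac{\varepsilon}{\sqrt{s-1}}\sum_{l=1}^{s-1}e_{i_l}.$$
Their mutual distances lie in $[\varepsilon,\sqrt2\,\varepsilon]$. The divergences between the corresponding laws of the sample are at most $n\beta\varepsilon^2\le\frac14\log M$. By Fano's inequality, one of these choices of $w^*$ gives $R(\hat w)\ge\varepsilon/(2\pi)$ with probability at least $1/2$. Both lower bounds hold for this $w^*$, so $\mathbf E\,R(\hat w)\ge c\psi$. ∎
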